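# Identifying Individual Dose-Response Curves from Confounded Data when Responses Relax at Rationally Independent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCIGAN generator produces a whole dose-response curve for each individual, but its guarantee covers one dosage at a time and excludes hidden confounding. We give conditions under which one dosage and one outcome per individual determine the joint law of the dosage and the entire curve, even when the dosage is confounded. No instrument, proxy, monotonicity or invertibility is used. The hidden state is bounded, with unknown dimension and distribution.

We make two structural assumptions. Responses are analytic and, when continued past the observed range, approach a common limit through finitely many exponential modes, each affecting the outcome to first order. The dosage density obeys a complex-analytic growth bound, which holds for Beta and logit-normal dosages whose parameters depend arbitrarily on the hidden state within a compact range. Models whose rates are linearly independent over the rationals are identifiable from one another. For every other choice of rates, identification can fail even in a randomised trial.

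The response conditions hold for almost all weights of generator heads with a sigmoid first layer and analytic later layers. For well-specified generators of this kind with bounded weights and Beta dosages, moment matching is consistent at almost all head weights. If the shared layers are also analytic and parametric, it converges at rate $N^{-1/2}$ at almost all weights.

## 1 Introduction

A patient who responded poorly to one dosage wants to know what another dosage would have done for them. The answer depends on how outcomes at different dosages are linked within an individual. Observational records contain a single point from each curve, and the dosage may have been chosen using information that was never recorded.

Bica, Jordon and van der Schaar [1] approach this problem with SCIGAN, which extends GANITE [2] to continuous interventions. Shared layers, which we call the *trunk*, compute a latent state. A *head* for each treatment maps this state and a dosage to an outcome. Their theorem concerns the marginal distribution of each generated outcome and assumes unconfoundedness. It leaves open whether the generated curves are right as curves, and whether anything survives hidden confounding. For unrestricted generators neither can be guaranteed [3, 4].

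We show that feeding a continuous dosage into the head can settle both questions. Consider $Y(d)=U_1e^{-d}+U_2e^{-\sqrt2\,d}$. The product $U_1U_2$ is never observed, yet its mean can be read from the coefficient of $e^{-(1+\sqrt2)d}$ in $\mathbb E[Y(d)^2]$. A head with a sigmoid first layer is an analytic function of such exponentials.

Two obstacles separate this example from a theorem. The head is unknown, so its Taylor coefficients are entangled with the moments of the hidden state. We separate them by comparing different powers of the outcome. Confounding also makes the moments vary with the dosage. We show that, for a broad class of assignment mechanisms, this variation cannot imitate an exponential.

We make four contributions, under the two assumptions of Section 3.

1. Among models with rationally independent rates, confounded data identify the law of the whole curve (Theorem 1).
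2. Every rational relation among the rates yields a counterexample (Theorem 2).
3. For almost all sigmoid heads, identification holds against every sigmoid head of no greater width (Theorem 3). For such heads this strengthens SCIGAN's marginal guarantee to individual counterfactuals, and it extends to sequences of dosages.
4. A well-specified moment-matching generator with such heads is consistent for arbitrary bounded trunks, and has rate $N^{-1/2}$ for almost all weights of an analytic trunk (Theorem 4).

## 2 Related work

Individual counterfactuals are usually identified by making the outcome an invertible function of the noise. Examples include monotone models [5], bijective models with instruments or covariates [6, 8], and optimal transport models [7]. With unrestricted multidimensional noise and an exogenous dosage, local averages of marginal effects are identified [9], but the joint law is not [3]. The identifiability results of [10] for deep generators take the latent dimension to be at most the output dimension. Here the outcome is scalar and the latent dimension is arbitrary.

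The closest earlier work is that of Zeng et al. [11]. They recover the initial distribution of a *known linear* system from the distributions of its output, using a nonresonance condition on its eigenvalues. Our opening example is an instance of their idea, which is related to random-coefficient regression [12] and the sharp Cramér–Wold theorem [13]. Fox et al. [14] read latent moments from the Taylor coefficients of a known logit link. In our setting the rates, the dimension and the nonlinearity are unknown, and the point at which an individual is observed depends on their hidden state.

Analytic continuation was used in [15, 16] to recover tanh networks from their input-output maps. We do not observe the latent input. As in parametric selection models [17], our correction for confounding comes from functional form, although our model class is infinite-dimensional.

## 3 Problem formulation

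As in [1], we observe features $\mathbf X$, an intervention $T_f=(W_f,D_f)$ and an outcome $Y_f=Y(W_f,D_f)$. There are finitely many treatments and dosages lie in $[0,1]$. Unless stated otherwise, we condition on the values of $\mathbf X$ and $W_f$ and omit them.

A *model* is a triple $(H,f,\pi)$. The hidden state $H$ has an arbitrary distribution on a compact set $K\subset\mathbb R^l$. The potential outcomes are $Y(d)=f(H,d)$. Given $H=h$, the dosage $D_f$ has density $\pi(h,\cdot)$. Hidden confounding is the dependence of $\pi$ on $h$.

The *observed law* is the law of $(D_f,Y_f)$. The *counterfactual law* is the law of $(D_f,Y(\cdot))$ on $[0,1]\times C[0,1]$. It determines the mean dose-response curve and the distribution of an individual's curve given their factual dosage and outcome.

For $c,u\in\mathbb R^n$ write $e^{-cd}u=(e^{-c_1d}u_1,\dots,e^{-c_nd}u_n)$.

**Assumption 1 (Relaxation).** The function $f$ is real analytic near $K\times[0,\infty)$. There are *rates* $c\in(0,\infty)^n$, a continuous map $u:K\to\mathbb R^n$ and a function $\Psi$, analytic near $0$, such that
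$$f(h,d)=\Psi\big(e^{-cd}u(h)\big)$$
for all $h\in K$ and all $d$ above some $d_0$. For every $j$, $\partial_j\Psi(0)\ne0$ and $U_j=u_j(H)$ is not almost surely zero.

Large dosages appear only in the description of $f$. They are never observed.

Let $\Omega=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. For a holomorphic function $P$ on $\Omega$ and an integer $r\ge0$, put
$$\|P\|_r=\sup_{d\in\Omega}\ |P(d)|\,\big(|d|+|d|^{-1}+|1-d|^{-1}\big)^{-r}.$$

**Assumption 2 (Tame assignment).** Each $\pi(h,\cdot)$ extends holomorphically from $(0,1)$ to $\Omega$, and $\sup_h\|\pi(h,\cdot)\|_r<\infty$ for some $r$.

Write $\sigma(s)=1/(1+e^{-s})$. Assumption 2 covers the following mechanisms, with arbitrary measurable dependence on $H$.

- $D_f\sim\mathrm{Beta}(a_1(H),a_2(H))$, with parameters in a compact subset of $(0,\infty)^2$. The simulations in [1] use Beta dosages whose parameters depend only on observed features.
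- $D_f=\sigma(m(H)+s(H)\varepsilon)$, where $\varepsilon$ is an independent standard Gaussian and $s$ is bounded away from zero. The bound holds because $|\operatorname{Im}\log(d/(1-d))|$ is bounded on $\Omega$.

## 4 Theoretical analysis

Our main result compares two models with the same observed law. Objects belonging to the second model carry a prime.

**Theorem 1.** *Let two models satisfy Assumptions 1 and 2 and have the same observed law. Suppose that $c_1,\dots,c_n$ are linearly independent over $\mathbb Q$. Suppose also that either $c'_1,\dots,c'_{n'}$ are linearly independent over $\mathbb Q$, or $n'\le n$. Then the models have the same rates, up to order, and the same counterfactual law.*

*The conclusion also holds if each model adds to $Y_f$ a mean-zero error of unknown distribution, independent of $(H,D_f)$.*

*Proof.* See Appendix A.

The arithmetic condition is exact.

**Theorem 2.** *Let $c\in(0,\infty)^n$ have linearly dependent entries over $\mathbb Q$. There are two models satisfying Assumption 1 with rates $c$, both with a uniform dosage independent of $H$, that have the same observed law and different counterfactual laws.*

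*Proof.* See Appendix B.

## 5 Architecture

### 5.1 Generator heads

A *sigmoid head of width $n$* is a function
$$f(h,d)=\psi\big(\sigma(Ah+cd+b)\big),$$
where $c,b\in\mathbb R^n$, $\sigma$ acts coordinatewise, and $\psi$ is real analytic near $[0,1]^n$. This includes networks of any depth with a logistic or tanh first layer and analytic activations afterwards.

Call the head *regular* if the $c_j$ are linearly independent over $\mathbb Q$ and no partial derivative $\partial_j\psi$ vanishes at the corner $(\mathbb I_{\{c_j>0\}})_{j\le n}$. In a fully connected network with nonconstant analytic activations, almost all weights give a regular head. The first condition excludes countably many hyperplanes. The second excludes the zero sets of finitely many nonzero analytic functions of the weights.

**Theorem 3.** *Let two models have sigmoid heads, satisfy Assumption 2 and have the same observed law. Suppose that the first head is regular, and that the second either has no greater width or has rationally independent dosage weights $c'$. Then the counterfactual laws agree.*

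*If $A$ also has full column rank, there is an affine map $R$ such that $R(H')$ has the law of $H$ and $f'(H',\cdot)=f(R(H'),\cdot)$ almost surely.*

*Proof.* See Appendix C, which also proves the two corollaries below.

A competitor of no greater width may thus have any weights, any depth and any bounded latent distribution.

Assumption 1 also covers mechanistic heads in which the dosage is a duration. Let $S(d)$ solve an analytic autonomous differential equation with $S(0)=H$, and let $Y(d)=\psi(S(d))$ with $\psi$ analytic. Suppose that $K$ lies in the basin of an equilibrium with negative, rationally independent eigenvalues $-c_j$. Poincaré's theorem [18] gives analytic coordinates near the equilibrium in which the flow is $u\mapsto e^{-cd}u$. If the gradient of $\psi$ there is orthogonal to no eigenvector, Assumption 1 follows after discarding modes that vanish almost surely.

### 5.2 The SCIGAN generator

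The generator of [1] has the form
$$\mathbf G(\mathbf x,t_f,y_f,\mathbf z)(w,d)=g_w\big(g(\mathbf x,t_f,y_f,\mathbf z),d\big).$$
Its training objective aims at two properties, which we take as hypotheses.

- **(M)** For every $w$ and almost every $(\mathbf x,t_f,d)$, the generated outcome at $(w,d)$, given $\mathbf X=\mathbf x$ and $T_f=t_f$, has the law of $Y(w,d)$ given $\mathbf X=\mathbf x$. This is the conclusion of the theorem in [1].
- **(S)** The supervised loss vanishes, so that the generated outcome at $T_f$ equals $Y_f$.

**Corollary 1.** *Let $Y(w,d)=f_w(H,d)$ with regular sigmoid heads, where $H\in\mathbb R^l$ is bounded and independent of $T_f$ given $\mathbf X$. Let $\mathbf G$ have a bounded measurable trunk and sigmoid heads no wider than the true ones. If (M) and (S) hold, then given $(\mathbf X,T_f,Y_f)$, the generated curve for treatment $W_f$ has the true conditional law of $Y(W_f,\cdot)$.*

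*The same holds jointly for all treatments if, in addition, every true matrix $A_w$ has rank $l$, the trunk has $l$ outputs, and for almost every $\mathbf x$ the identity is the only affine bijection preserving the law of $H$ given $\mathbf X=\mathbf x$.*

Such generators exist: use the true heads and let the trunk sample $H$ given the factual data.

The continuum of dosages matters. If the range of $h\mapsto(f(h,d_1),\dots,f(h,d_k))$ contains a box, every law on that box can be generated. The marginals at $d_1,\dots,d_k$ then leave the coupling unrestricted.

### 5.3 Sequences of dosages

Sequences of continuous interventions are raised as an open direction in [1]. Our argument covers a final outcome that depends on a vector of dosages $D_f=(D_1,\dots,D_q)$.

**Corollary 2.** *Let two models have heads $\psi(\sigma(Ah+Cd+b))$ with $d\in[0,1]^q$. Suppose that the first is regular as a function of $d_1$ and the second is no wider. Suppose that in both models, conditionally on the other dosages, each $D_i$ satisfies Assumption 2. If the laws of $(D_f,Y_f)$ agree, then so do the laws of $(D_f,Y(\cdot))$ on $[0,1]^q\times C([0,1]^q)$.*

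## 6 Estimation

Under hidden confounding the generator must produce the dosage as well. Let the features lie in a box and let the noise $\mathbf z$ be uniform on a cube. A trunk maps $(\mathbf x,w,\mathbf z)$ to a point $(h,a_1,a_2)$ in a fixed compact subset of $\mathbb R^l\times(0,\infty)^2$. The generator draws $D\sim\mathrm{Beta}(a_1,a_2)$ and outputs $f_w(h,D)$. Its heads come from a fixed sigmoid network architecture as in Section 5.1, with weights in a compact cube. We observe $N$ independent samples from one such generator, with $(\mathbf X,W_f)$ of unknown law.

We use a moment-matching discriminator, in the spirit of [19]. List the monomials in $(\mathbf x,d,y)$, multiplied by treatment indicators, as $\phi_1,\phi_2,\dots$ in order of degree. Scale each to have supremum norm one on a box, centred at the origin, that contains all possible observations. Define
$$\Delta(P,Q)=\sum_j2^{-j}\Big|\int\phi_j\,d(P-Q)\Big|.$$
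Let $P_N$ be the empirical law of the data. Let $Q_N(\mathbf G)$ be the law generated by $\mathbf G$ from the empirical distribution of $(\mathbf X,W_f)$. Choose $\hat{\mathbf G}_N$ to minimise $\Delta(Q_N(\mathbf G),P_N)$ to within $1/N$.

**Theorem 4.**

*(a) Let the trunk range over all measurable maps, and let the true heads be regular. Almost surely, the law of $(\mathbf X,T_f,Y(W_f,\cdot))$ generated by $\hat{\mathbf G}_N$ from the empirical distribution of $(\mathbf X,W_f)$ converges weakly to the true law.*

*(b) Let the trunk instead be an analytic function of $(\mathbf x,\mathbf z)$ and finitely many real weights. Let the vector $\theta$ of all weights range over a compact cube $\Theta$. For almost every true $\theta^*\in\Theta$ there is a constant $C$ such that*
$$\mathbb E\int\mathsf W_1\big(\hat L_{\mathbf x,w},L^*_{\mathbf x,w}\big)\,dP(\mathbf x,w)\le CN^{-1/2}.$$
*Here $\hat L$ and $L^*$ are the estimated and true counterfactual laws, and $\mathsf W_1$ is the Wasserstein distance with the supremum norm on curves.*

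*Proof.* See Appendix D.

## 7 Conclusion

Under relaxation and tame assignment, rational independence is exactly the condition on the rates that guarantees identification of individual dose-response curves from confounded data. Multi-task generators with sigmoid heads satisfy it for almost all weights.

The argument relies on analytic continuation and exact specification. We prove no rate for arbitrary trunks, and the constant in Theorem 4(b) depends on the truth and may be very large. The results concern global minimisers and do not cover ReLU heads. Under confounding they compare dosages of the treatment received, and do not compare different treatments. Oscillating modes would need a further assumption, since for rotation-invariant $U$ the marginals of $e^{-d}(U_1\cos\omega d+U_2\sin\omega d)$ do not depend on $\omega$.

## Broader Impact

These results show that a routine choice of architecture can act as a strong causal assumption. A generator may therefore return a unique answer to a counterfactual question because of how it was built. Clinical use would require an independent justification of the model and an analysis of sensitivity to its failure.

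## Appendix A. Proof of Theorem 1

We use multi-index notation, with $e_j$ the $j$th unit vector. We write $[F]_\alpha$ for the coefficient of $x^\alpha$ in a power series $F$. The first lemma separates the response from the assignment mechanism.

**Lemma 1.** *Let $\Lambda\subset[0,\infty)$ have finitely many points in each bounded interval. Let $P_\lambda$, $\lambda\in\Lambda$, be holomorphic on $\Omega$, with $\sum_\lambda\|P_\lambda\|_re^{-\lambda t_0}<\infty$ for some $r,t_0$. Suppose that, for some $\eta>0$,*
$$\sum_\lambda P_\lambda(d)e^{-\lambda d}=0$$
*at $d=t+i\eta$ for all large real $t$. Then every $P_\lambda$ is zero.*

*Proof.* Otherwise take the least $\lambda$ with $P_\lambda\neq0$. Choose $\delta>0$ such that $\Lambda$ misses $(\lambda,\lambda+\delta)$. For large $t$,
$$|P_\lambda(t+i\eta)|\le Ct^r\sum_{\mu>\lambda}\|P_\mu\|_re^{-(\mu-\lambda)t}\le C't^re^{-\delta t}.$$
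The function $F(d)=P_\lambda(d)/d^r$ is bounded and holomorphic on $\operatorname{Im}d\ge\eta$. It is nonzero because $\Omega$ is connected. Every such function satisfies [20]
$$\int_{\mathbb R}\frac{\log|F(t+i\eta)|}{1+t^2}\,dt>-\infty.$$
This contradicts $F(t+i\eta)=O(e^{-\delta t})$. ∎

For an entire function $\phi$, define
$$T_\phi(d)=\mathbb E\big[\pi(H,d)\,\phi(f(H,d))\big],\qquad m_\alpha(d)=\mathbb E\big[\pi(H,d)\,U^\alpha\big].$$

**Lemma 2.** *Under Assumptions 1 and 2, for small $\eta>0$, the function $T_\phi$ is holomorphic on $S=\{d\in\Omega:\operatorname{Re}d>0,\ |\operatorname{Im}d|<2\eta\}$ and is determined by the observed law. For $d=t+i\eta$ with $t$ large,*
$$T_\phi(d)=\sum_\alpha[\phi\circ\Psi]_\alpha\,m_\alpha(d)\,e^{-(\alpha\cdot c)d}.\tag{1}$$
*This series meets the summability condition of Lemma 1. Moreover, $m_\alpha\neq0$ whenever $\mathbb E[U^\alpha]\ne0$. The condition $\partial_j\Psi(0)\ne0$ is not needed here.*

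*Proof.* Since $u$ is bounded, $\Psi(e^{-cd}u(h))$ is holomorphic and uniformly bounded on a half-plane $\operatorname{Re}d>d_1$. By compactness, $f(h,\cdot)$ extends holomorphically, with a uniform bound, to a thin rectangle around $[0,d_1+1]$. The two extensions agree on their overlap. Together with Assumption 2, this makes $T_\phi$ holomorphic on $S$.

On $(0,1)$, $T_\phi$ is the density of the measure $B\mapsto\mathbb E[\phi(Y_f)\mathbb I_{\{D_f\in B\}}]$. Since $S$ is connected, the observed law determines $T_\phi$ on $S$.

Both $|[\phi\circ\Psi]_\alpha|$ and $\|m_\alpha\|_r$ are at most $CR^{|\alpha|}$ for suitable constants. Also $\alpha\cdot c\ge|\alpha|\min_jc_j$. These bounds justify termwise integration and give the summability. Finally, $\int_0^1m_\alpha=\mathbb E[U^\alpha]$. ∎

By the two lemmas, models with the same observed law have the same total coefficient at every exponent in (1).

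*Proof of Theorem 1.* We begin without measurement error.

**Step 1: the limit.** Put $y_0=\Psi(0)$. For $\phi(y)=y$, the coefficient at exponent zero is $y_0m_0$. Here $m_0$ is the observed dosage density, which is nonzero. Hence $y_0=y_0'$.

Rescale the coordinates of $u$ and $u'$ so that $F=\Psi-y_0$ and $F'=\Psi'-y_0$ have all linear coefficients equal to one. Write $T_k$ for $T_\phi$ with $\phi(y)=(y-y_0)^k$. Its coefficients in (1) involve $[F^k]_\alpha$, and
$$[F^k]_\alpha=0\quad(k>|\alpha|),\qquad[F^{|\alpha|}]_\alpha=|\alpha|!/\alpha!.\tag{2}$$

**Step 2: the rates.** The exponents $\alpha\cdot c$ are distinct, and $\mathbb E[U_j^2]>0$. By (2), the exponent $2c_j$ occurs in $T_2$ and in no $T_k$ with $k>2$.

In particular, each $c_j$ lies in the rational span of the primed rates. If $n'\le n$, this forces $n'=n$ and makes the primed rates independent. They are therefore independent in both cases of the theorem.

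There is now a unique $\alpha$ with $2c_j=\alpha\cdot c'$. Since this exponent occurs in $T_2$, we have $m'_\alpha\ne0$ and $|\alpha|\ge2$. By (2) it also occurs in $T_{|\alpha|}$, so $|\alpha|=2$.

Thus $c=Bc'$ for a nonnegative rational matrix $B$ whose rows sum to one. Symmetrically, $c'=B'c$. Rational independence gives $BB'=I$ and $B'B=I$. A nonnegative matrix with a nonnegative inverse has one nonzero entry in each row and column, so $B$ is a permutation matrix. Relabel so that $c=c'$.

**Step 3: the hidden modes.** We now have
$$[F^k]_\alpha\,m_\alpha=[F'^k]_\alpha\,m'_\alpha\qquad\text{for all }k,\alpha.\tag{3}$$
Taking $k=|\alpha|$ gives $m_\alpha=m'_\alpha$. Hence the mixed moments $\mathbb E[D_f^kU^\alpha]=\int_0^1t^km_\alpha(t)\,dt$ agree. The variables are bounded, so $(D_f,U)$ and $(D_f',U')$ have the same law.

**Step 4: the nonlinearity.** Some $m_\alpha$ may vanish, so the case $k=1$ of (3) is not enough. Fix $J\subset\{1,\dots,n\}$ such that, with positive probability, $U_j\ne0$ for every $j\in J$. We claim that $F=F'$ when the coordinates outside $J$ are set to zero.

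Suppose not. Let $P=\sum_{|\alpha|=s}p_\alpha x^\alpha$ be the lowest nonzero homogeneous part of the restricted difference. Take $\beta$ supported in $J$, with even entries and $|\beta|\ge s$. Then $\mathbb E[U^\beta]>0$, so (3) gives $[F^k-F'^k]_\beta=0$ for all $k$.

Choose $k=|\beta|-s+1$. The lowest homogeneous part of the restriction of $F^k-F'^k$ is $k(\sum_{j\in J}x_j)^{k-1}P$, which has degree $|\beta|$. Its coefficient at $\beta$ is
$$\frac{k!}{\beta!}\sum_{|\alpha|=s}p_\alpha\prod_{j\in J}\beta_j(\beta_j-1)\cdots(\beta_j-\alpha_j+1).$$
The sum is a polynomial in $(\beta_j)_{j\in J}$. It vanishes whenever these entries are large even integers, so it vanishes identically. Its part of degree $s$ is $P(\beta)$, a contradiction.

**Step 5: the curves.** By Step 3, we can couple the models so that $(D_f,U)=(D_f',U')$. Almost surely, Step 4 applies to $J=\{j:U_j\ne0\}$. Thus $f(H,d)=f'(H',d)$ for all large $d$. Both sides are analytic on $[0,\infty)$, so they agree on $[0,1]$.

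**Measurement error.** Let $\chi$ and $\chi'$ be the characteristic functions of the errors. Take $\phi(y)=e^{i\xi y}$ with $\xi$ real. Equality of the observed laws gives $\chi(\xi)T_\phi=\chi'(\xi)T'_\phi$. Comparing coefficients at exponent zero gives $\chi(\xi)e^{i\xi y_0}=\chi'(\xi)e^{i\xi y_0'}$.

The errors have mean zero, so $y_0=y_0'$ and $\chi=\chi'$. Hence $T_\phi=T'_\phi$ for $\xi$ near zero. The error-free outcomes are bounded, so their joint laws with the dosage agree, and Steps 1–5 apply. ∎

## Appendix B. Proof of Theorem 2

As in [3], we use a transformation that preserves the distribution of the hidden state. Here a single transformation must do so at every dosage.

Since the rates are positive, a rational relation gives nonzero multi-indices $\alpha,\beta$ with disjoint supports and $\alpha\cdot c=\beta\cdot c$. Relabel so that $\alpha_1>0$ and $\beta_2>0$. Put $Q(x)=x^{2\alpha}+x^{2\beta}$ and $\gamma=2\alpha\cdot c$. Choose an integer $p\ge1$ so large that
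$$\kappa=(p+1)\gamma-c_1-c_2>\max_jc_j.$$

Consider the vector field
$$V=Q^p\,(\partial_2Q,\,-\partial_1Q,\,0,\dots,0).$$
It is divergence-free and conserves $Q,x_3,\dots,x_n$. Along an orbit, $Q=ax_1^{2\alpha_1}+bx_2^{2\beta_2}$ with constants $a,b\ge0$. The orbit is bounded if $ab>0$ and has constant velocity otherwise. The flow $\Phi_\tau$ therefore exists for all $\tau$, is analytic and preserves volume. Since $p\ge1$, it fixes $0$ and has derivative $I$ there.

Let $H$ be uniform on the compact set $\{Q\le1,\ x_3,\dots,x_n\in[1,2]\}$. Define
$$f(h,d)=\sum_j(e^{-cd}h)_j,\qquad f'(h,d)=\sum_j\Phi_1(e^{-cd}h)_j.$$
Both satisfy Assumption 1 with rates $c$. The vector $e^{-cd}H$ is uniform on
$$\{Q\le e^{-\gamma d},\ \ e^{c_jd}x_j\in[1,2]\text{ for }j\ge3\},$$
and $\Phi_1$ preserves this law. The two models thus have the same marginal at every dosage.

The scaling of $V$ gives $\Phi_1(e^{-cd}h)=e^{-cd}\Phi_\tau(h)$ with $\tau=e^{-\kappa d}$. Put $c_*=\min(c_1,c_2)$. As $d\to\infty$,
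$$f'(h,d)-f(h,d)=e^{-(\kappa+c_*)d}\big(a(h)+o(1)\big),\qquad a=\sum_{j\le2,\ c_j=c_*}V_j.$$
The polynomial $a$ is nonzero because $\partial_1Q$ and $\partial_2Q$ are multiples of distinct monomials. Almost surely, then, the difference is nonzero and decays faster than every $e^{-c_jd}$.

It follows that $f'(H,\cdot)$ lies outside the span of the functions $e^{-c_jd}$, whereas $f(H,\cdot)$ lies inside it. By analyticity, the same is true of their restrictions to $[0,1]$. ∎

## Appendix C. Proofs for Section 5

*Proof of Theorem 3.* Using $\sigma(-s)=1-\sigma(s)$, we may take all dosage weights to be nonnegative. Each first-layer unit then equals
$$\big(1+e^{-c_jd}u_j(h)\big)^{-1},\qquad u_j(h)=e^{-(Ah+b)_j}>0.$$
The regular head therefore satisfies Assumption 1.

We first show that the primed rates are independent when $n'\le n$. Expand the second head in those variables $e^{-c'_jd}u'_j$ for which $c'_j>0$. If some dosage weights vanish, the Taylor coefficients depend on $h$, but by compactness they obey uniform Cauchy bounds. As in Lemma 2, $T_2$ then has an expansion to which Lemma 1 applies, with exponents in the rational span of the $c_j'$. Every $2c_j$ occurs in $T_2$. Hence $n'=n$, and the $c'_j$ are independent and positive.

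In both cases of the theorem, (1) now holds for the second model, and $y_0=y_0'$ as in Step 1. Its linear coefficients might still vanish. However, $U$ and $U'$ have positive entries, so every $m_\alpha$ and $m'_\beta$ is nonzero. Comparing the exponents in $T_1$ gives
$$\{\alpha\cdot c:[\Psi-y_0]_\alpha\ne0\}=\{\beta\cdot c':[\Psi'-y_0]_\beta\ne0\}.$$

The left side contains each $c_j$. Hence there are multi-indices $\beta^{(j)}$ with $\beta^{(j)}\cdot c'=c_j$ and $[\Psi']_{\beta^{(j)}}\ne0$. By rational independence, every multi-index occurring in $\Psi'$ equals $\sum_j\alpha_j\beta^{(j)}$ for a unique multi-index $\alpha$. Thus
$$\Psi'(x)=\tilde\Psi\big(x^{\beta^{(1)}},\dots,x^{\beta^{(n)}}\big).$$
The coefficients of $\tilde\Psi$ grow at most exponentially in $|\alpha|$, and its linear coefficients are nonzero. The second model therefore satisfies Assumption 1 with rates $c$ and modes $\tilde U_j=(U')^{\beta^{(j)}}$. Theorem 1 applies.

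Under the coupling of Step 5, each $U_j$ is a constant multiple of $\tilde U_j$. Taking logarithms shows that $AH$ is an affine function of $H'$. If $A$ has full column rank, then $H=R(H')$ for an affine map $R$, which proves the last claim. ∎

*Proof of Corollary 1.* Fix $w$ and almost any $(\mathbf x,t_f)$. Regard the output of the trunk as a hidden state $H'$. Give both the true and the generated curve an independent uniform dosage. By (M), the resulting models have the same observed law. By Theorem 3, the curves have the same law given $(\mathbf x,t_f)$.

By (S), $Y_f$ is the value at $t_f$ of both the true and the generated curve. Conditioning on this value proves the first claim.

For the second claim, Theorem 3 supplies affine maps $R_w:\mathbb R^l\to\mathbb R^l$ that carry the law of $H'$ to that of $H$. The latter law is not supported in a hyperplane, since reflection in that hyperplane would preserve it. Each $R_w$ is therefore invertible.

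The map $R_wR_v^{-1}$ preserves the law of $H$, so all the $R_w$ equal a single map $R$. The generated curves are then $f_w(R(H'),\cdot)$ for all $w$ simultaneously. We condition on $Y_f$ as before. ∎

*Proof of Corollary 2.* Condition on $D_2,\dots,D_q$ and apply the proof of Theorem 3 to the first dosage. The multi-indices $\beta^{(j)}$ and the normalisations in that proof depend only on the heads. For large $d_1$, both responses therefore have the form
$$\Psi\Big(\big(U_je^{-\sum_ic_{ji}d_i}\big)_{j\le n}\Big),$$
with the same $\Psi$ and the same $c_{j1}$. Each $U_j$ has constant nonzero sign. By Step 3, $(D_f,V)$ has the same law in both models, where $V_j=U_j\exp(-\sum_{i\ge2}c_{ji}D_i)$.

Now fix $i\ge2$ and condition on all dosages except $D_i$. The measure $B\mapsto\mathbb E[V_j\mathbb I_{\{D_i\in B\}}]$ has density $m(d)e^{-c_{ji}d}$, where $m\ne0$ and $\|m\|_r<\infty$. It also has density $m'(d)e^{-c'_{ji}d}$. After multiplication by a common exponential, Lemma 1 gives $c_{ji}=c'_{ji}$.

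Hence $(D_f,U)$ has the same law in both models. Coupling and analytic continuation in $d_1$ finish the proof as in Step 5. ∎

## Appendix D. Proof of Theorem 4

Write $P$ for the true observed law and $\mathbf G^*$ for the true generator.

**(a)** By the strong law, almost surely $\Delta(P_N,P)\to0$ and $\Delta(Q_N(\mathbf G^*),P)\to0$. On this event, $\Delta(Q_N(\hat{\mathbf G}_N),P)\to0$.

Let $\nu_N$ be the law of $(\mathbf X,W_f,h,a_1,a_2)$ under $\hat{\mathbf G}_N$. By compactness, every subsequence has a further subsequence along which $\nu_N$ and the head weights converge. The observed law and the law of $(\mathbf X,T_f,Y(W_f,\cdot))$ are weakly continuous functions of this pair.

The limiting observed law has the same moments as $P$, and so equals $P$. Apply Theorem 3 conditionally on almost every $(\mathbf x,w)$. It shows that the limiting law of $(\mathbf X,T_f,Y(W_f,\cdot))$ is the true one. Every subsequential limit is therefore correct.

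**(b)** Let $Q(\theta)$ be the observed law generated from the true distribution of $(\mathbf X,W_f)$. The conditional mean of $\phi_j$ given $(\mathbf x,w)$ is bounded by one and is $Cj$-Lipschitz in $\theta\in\Theta$. The maximal inequality for Lipschitz parametric classes [21] gives
$$\mathbb E\sup_{\theta\in\Theta}\Big|\int\phi_j\,d\big(Q_N(\theta)-Q(\theta)\big)\Big|\le C'jN^{-1/2}.$$
Also $\mathbb E\,\Delta(P_N,P)\le N^{-1/2}$. Summing over $j$ and using the definition of the estimator, we obtain
$$\mathbb E\,\Delta\big(Q(\hat\theta),P\big)\le CN^{-1/2}.\tag{4}$$

The moments $M_j(\theta)=\int\phi_j\,dQ(\theta)$ are analytic on the whole weight space. Let $\Theta^+$ be a compact cube containing $\Theta$ in its interior. The ring of functions analytic near a compact cube is Noetherian [22]. Apply this to the ideal generated by the functions $M_j(\theta)-M_j(\theta')$ on $\Theta^+\times\Theta^+$. It yields a finite vector $M=(M_1,\dots,M_J)$ that determines $Q(\theta)$ on $\Theta^+$.

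Let $\rho$ be the maximal rank of the derivative of $M$, and let $\Sigma$ be the set where the rank is smaller. By analyticity, $\Sigma$ is null. By the Sard–Federer theorem [23], $M(\Sigma)$ has zero $\rho$-dimensional Hausdorff measure. Near any point outside $\Sigma$, some $\rho$ coordinates of $M$ form a submersion, and the projection of $M(\Sigma)$ onto these coordinates is null. Hence $M^{-1}(M(\Sigma))$ is null.

Take $\theta^*$ outside this set and with regular heads. Put
$$Z=\{\theta\in\Theta^+:M(\theta)=M(\theta^*)\}.$$
The map $M$ has constant rank near every point of $Z$. The constant rank theorem gives
$$\operatorname{dist}(\theta,Z)\le C\,|M(\theta)-M(\theta^*)|\tag{5}$$
near $Z\cap\Theta$. On the rest of $\Theta$, the right side is bounded away from zero by compactness. So (5) holds on all of $\Theta$ after enlarging $C$.

By Theorem 3, every $\theta\in Z$ has the true counterfactual law for almost every $(\mathbf x,w)$. On $\Theta^+$, the generated curve is Lipschitz in $\theta$ in the supremum norm, and its Beta dosage is Lipschitz in total variation. Both bounds are uniform in $(\mathbf x,w,\mathbf z)$. Therefore
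$$\int\mathsf W_1\big(\hat L_{\mathbf x,w},L^*_{\mathbf x,w}\big)\,dP\le C\operatorname{dist}(\hat\theta,Z).$$
Since $|M(\hat\theta)-M(\theta^*)|\le2^J\Delta(Q(\hat\theta),P)$, the result follows from (4) and (5). ∎
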